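# Global Prescribed Performance of Stochastic Attitude Estimators on SO(3) and Its Energy Cost up to an Additive Constant under Stationary Gyro Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies attitude estimation on $\mathbb{SO}(3)$ with bounded angular velocity, exact vector measurements, and a gyro corrupted by unknown constant bias and white noise. Two estimators are presented that keep the error angle below a prescribed smooth decreasing bound $\rho(t)$ for all time, with probability one. The bound may tend to zero, and every initial attitude is covered when $\rho(0)>\pi$. The first estimator is explicit, recovers the bias, and tolerates any unknown bounded time-varying covariance. For a constant positive definite covariance, the second has expected noise-weighted correction energy at most
$$2\int_0^T\mu(\rho(t))\,dt+3\ln\frac{1+T}{\rho(T)}+C$$
on every horizon $T$, where $\mu$ is a principal Dirichlet eigenvalue. For any deterministic $\mathcal C^1$ angular velocity, no complementary filter of either standard form meets the bound and improves on this energy by more than a constant, in the worst case over a ball of biases.

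**Index Terms.** Attitude estimation, special orthogonal group, prescribed performance, stochastic differential equations, gyro bias, minimum energy.

## I. Introduction

A vehicle obtains its attitude by integrating a gyro and correcting the result with measurements of known directions. Nonlinear complementary filters [2] do this directly on $\mathbb{SO}(3)$. With low-cost gyros, the correction must counter both bias and noise.

Prescribed performance design [3] confines an error to a shrinking set chosen by the user. It was applied to deterministic attitude filters in [4]. The starting point here is the stochastic version of Hashim [1, Theorems 1 and 2]. For exact vector measurements, constant gyro bias and unknown bounded diagonal covariance, those theorems assert prescribed performance, bounded signals and convergence of the error from almost every initial attitude. A later navigation filter [5] has an ultimate bound in mean square.

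For other stochastic systems, funnel control of the mean is treated in [6] and almost sure invariance by barrier functions in [7], [8]. The least long-run energy that confines Brownian motion to a fixed domain is a Dirichlet eigenvalue [9], [10]; the scalar pursuit problem is treated in [11]. Small-cost tracking is analyzed to leading order in [12]. For scalar Brownian motion, survival probabilities between moving boundaries are estimated in [13]. These are the closest results known to us. They do not give the energy up to a bounded remainder when the set shrinks, the noise is anisotropic and the bias is unknown.

Energy is the relevant criterion because, with exact vector measurements, a large enough correction makes the error as small as desired. Under the sensor model of [1] and with bounded angular velocity, the contributions are as follows.

1. An explicit estimator meets the performance bound almost surely, from every initial attitude inside the bound, half-turns included. The bound may vanish, for instance exponentially. The unknown bounded covariance may be non-diagonal, singular, random and time-varying. The bias estimate converges to the true bias (Theorem 1).
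2. For constant positive definite covariance, a second estimator attains the energy displayed in the abstract on all horizons at once (Theorem 2).
3. That energy is minimax up to an additive constant among filters of the two standard forms, which include those of [1]. The lower bound holds for every deterministic $\mathcal C^1$ angular velocity, even if the filter knows the motion, the covariance and the horizon (Theorem 3).
4. Under persistent noise, almost sure convergence is incompatible with a bounded correction (Proposition 1). The conclusions of [1] therefore need amending, and none of them is used below.

Several tools are borrowed. They are quaternion path lifting [14], adaptation to an unknown noise level [1], [15], Doob's eigenfunction transform, adiabatic correction of an eigenfunction [16], the entropy bound on drift energy [17], and the van Trees inequality [18]. The term $3\ln T$ corresponds to the familiar cost of learning three parameters [19].

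Section II fixes notation and Section III formulates the problem. Section IV contains the estimators and the lower bound. Section V gives examples and Section VI concludes. The lemmas are proved in the appendices.

## II. Notation and Preliminaries

For $x,w\in\mathbb R^3$, let $[x]_\times w=x\times w$, and let $\mathbf{vex}$ invert $[\cdot]_\times$. Define
$$\boldsymbol\Upsilon(A)=\mathbf{vex}\big(\tfrac12(A-A^\top)\big),\qquad \|R\|_I=\tfrac14{\rm Tr}\{\mathbf I_3-R\}.$$
The unit quaternions form $\mathbb S^3$, with product $\odot$, and vectors are identified with pure quaternions. The symbol $\circ$ marks a Stratonovich differential. Constants $C$ may change from line to line and do not depend on time.

The following consequence of the Dambis–Dubins–Schwarz theorem and the law of the iterated logarithm is used repeatedly [20, Ch. V].

**Fact 1.** Let $M$ be a continuous local martingale on a stochastic interval $[0,\tau)$. Almost surely, one of two things happens as $t\uparrow\tau$:

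- $\langle M\rangle$ stays bounded and $M$ converges.
- $\langle M\rangle\to\infty$, $\liminf M=-\infty$, and $M=O\big(\sqrt{\langle M\rangle\ln\ln\langle M\rangle}\big)$.

## III. Problem Formulation with Prescribed Performance

### A. Measurements and Error Kinematics

The attitude $R$ and the integrated gyro output $y$ satisfy
$$\dot R=R[\Omega]_\times,\qquad dy=(\Omega+b)\,dt+\mathcal Q\,d\beta,\qquad y(0)=0,\tag{1}$$
where $b$ is an unknown constant and $\beta$ is a standard Brownian motion in $\mathbb R^3$. Put $\Sigma=\mathcal Q\mathcal Q^\top$, with extreme eigenvalues $\sigma_{\min}(t)$ and $\sigma_{\max}(t)$.

**Assumption 1.** The processes $\Omega$ and $\mathcal Q$ are progressively measurable and bounded by unknown constants. At least two non-collinear known vectors $\upsilon_i^{\mathcal I}$ are measured exactly as $\upsilon_i^{\mathcal B}=R^\top\upsilon_i^{\mathcal I}$.

The analysis in [1] also takes the vectors to be exact. After adjoining a cross product if necessary, $R$ is available from the linear formula
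$$R=\Big(\sum_i\upsilon_i^{\mathcal I}(\upsilon_i^{\mathcal I})^\top\Big)^{-1}\sum_i\upsilon_i^{\mathcal I}(\upsilon_i^{\mathcal B})^\top .\tag{2}$$

An estimator has a deterministic initial value and one of the forms
$$\text{(P)}\quad d\hat R=\hat R\,[\circ dy-U\,dt]_\times,\qquad\qquad \text{(T)}\quad d\hat R=[R(\circ dy-U\,dt)]_\times\hat R,$$
where the correction $U$ is progressively measurable and locally integrable. These are the passive and direct forms of [2]. The second is called *transported* here, because "direct" has another meaning in [1]. Both estimators of [1] have form (P).

Let $\tilde R=R^\top\hat R$. Define the net correction $D=U-b$ and put $dv=-D\,dt+\mathcal Q\,d\beta$. Then
$$\text{(P)}\quad d\tilde R=(\tilde R[\Omega]_\times-[\Omega]_\times\tilde R)\,dt+\tilde R[\circ dv]_\times,\qquad \text{(T)}\quad d\tilde R=[\circ dv]_\times\tilde R.\tag{3}$$

Let $\tilde Q=(q_0,q)$ be a continuous lift of $\tilde R$ to $\mathbb S^3$ with $q_0(0)\ge0$. Write
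$$q_0=\cos(\theta/2),\qquad q=\sin(\theta/2)\,u,\qquad \|u\|=1,\quad\theta\in[0,2\pi].$$
Then $\theta(0)\le\pi$ and $\|\tilde R\|_I=\sin^2(\theta/2)$.

In the lifted equations, $dv$ enters as $\frac12\tilde Q\odot\circ dv$ or as $\frac12\circ dv\odot\tilde Q$. A quaternion commutator has no scalar part, and $w\odot w=-\|w\|^2$ for a vector $w$. Hence both forms give the Itô equation
$$dq_0=\big(\tfrac12q^\top D-\tfrac18q_0{\rm Tr}\,\Sigma\big)dt-\tfrac12q^\top\mathcal Q\,d\beta.\tag{4}$$

**Proposition 1.** Suppose that Assumption 1 holds and $\liminf_{t\to\infty}{\rm Tr}\,\Sigma>0$. For either form, the event that $\tilde R\to\mathbf I_3$ and $\limsup_{t\to\infty}\|U\|<\infty$ has probability zero.

**Proof.** Since $\|\tilde R\|_I=1-q_0^2$, equation (4) gives
$$d\|\tilde R\|_I=\big(\tfrac14q_0^2{\rm Tr}\,\Sigma-\tfrac14q^\top\Sigma q-q_0q^\top D\big)dt+q_0q^\top\mathcal Q\,d\beta.$$
On the event in question, the drift eventually exceeds a positive constant. The martingale is $o(t)$ by Fact 1. This contradicts $\|\tilde R\|_I\le1$. ∎

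**Remark 1.** In [1], convergence of $\tilde R$ and boundedness of the adaptive estimates would make $U$ eventually bounded. Under persistent noise they cannot both hold almost surely. The discrepancy arises because the Itô correction in [1] treats $\boldsymbol\Upsilon(\tilde R)$ as constant, which omits the drift $\frac14{\rm Tr}\,\Sigma$ at the identity.

### B. Performance Bound and Barrier

The objective is $\theta(t)<\rho(t)$ for all $t\ge0$.

**Assumption 2.** The function $\rho:[0,\infty)\to(0,2\pi)$ is $\mathcal C^2$ and nonincreasing, with $\int_0^\infty|\ddot\rho|\,dt<\infty$ and limit $\rho_\infty\in[0,\pi)$. Also, $\theta(0)<\rho(0)$.

It follows that $\dot\rho\to0$ and $\int_0^\infty\dot\rho^2dt<\infty$. If $\rho(0)>\pi$, the last condition holds for every initial attitude.

**Remark 2.** Consider the bound $\xi(t)=(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty$ of [1], with $\|\tilde R(0)\|_I<\xi_0$ and $\xi_\infty<1$, and allow $\xi_\infty=0$. Choose $\rho$ so that $\rho\le2\arcsin\sqrt\xi$ whenever $\xi\le1$, with equality for large $t$. This is compatible with Assumption 2, and with $\rho(0)>\pi$ if $\xi_0>1$. Then $\theta<\rho$ implies $\|\tilde R\|_I<\xi$.

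For $\theta<\rho$, define
$$\lambda=\frac{\pi^2}{\rho^2}-\frac14,\qquad \varphi=\ln\frac{2\pi\sin(\theta/2)}{\rho\sin(\pi\theta/\rho)},\qquad g=\partial_\theta\varphi=\frac12\cot\frac\theta2-\frac\pi\rho\cot\frac{\pi\theta}\rho.\tag{5}$$

**Lemma 1.** Under Assumptions 1 and 2, $\varphi$ and $gu$ are smooth in $\tilde Q$ on $\{\theta<\rho\}$, and $\varphi\to\infty$ as $\theta\uparrow\rho$. Moreover,
$$0\le\varphi\le\rho g,\qquad 0\le\partial_t\varphi\le C|\dot\rho|g.\tag{6}$$
For either form,
$$d\varphi=(\partial_t\varphi+N-gu^\top D)\,dt+gu^\top\mathcal Q\,d\beta,\tag{7}$$
where the Itô term satisfies $N\le C(1+\lambda+g^2)$. For $\theta\le\pi$ it satisfies
$$\sigma_{\min}(g^2+\lambda)\le2N\le\sigma_{\max}(g^2+\lambda).\tag{8}$$

**Proof.** See Appendix A.

### C. Correction Energy

When $\Sigma$ is constant and positive definite, put $\|w\|_*^2=w^\top\Sigma^{-1}w$ and define
$$J(T)=\int_0^T\|D\|_*^2\,dt .$$
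Thus cancelling the true bias is free, and any other correction is measured against the noise.

Let $\nabla_if(\tilde Q)=\frac d{ds}f(\exp(se_i/2)\odot\tilde Q)|_{s=0}$ and
$$\mathcal L=\tfrac12\sum_{i,j}\Sigma_{ij}\nabla_i\nabla_j .$$
This operator is elliptic and symmetric with respect to Haar measure. Let $\mu(r)$ be the principal Dirichlet eigenvalue of $-\mathcal L$ on $\mathbb B_r=\{\theta<r\}$. For $r<\pi$, this ball is identified with its image in $\mathbb{SO}(3)$. Define
$$J^\star(T)=2\int_0^T\mu(\rho(t))\,dt+3\ln\frac{1+T}{\rho(T)}.\tag{9}$$

## IV. Global Stochastic Estimators on SO(3) with Prescribed Performance

Both estimators use $U=\hat b+W$, so that $D=W-\tilde b$ with $\tilde b=b-\hat b$. They share the bias estimate
$$\dot F=(1+t)(R-F),\quad F(0)=R(0),\qquad \hat b=\frac1{1+t}\Big(y-\int_0^t\boldsymbol\Upsilon(R^\top\dot F)\,ds\Big),\tag{10}$$
where $F\in\mathbb R^{3\times3}$.

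**Lemma 2.** Under Assumption 1, $\|\tilde b(t)\|=O\big(\sqrt{\ln\ln t/t}\big)$ almost surely. If $\Sigma$ is constant and positive definite, then
$$\mathbb E\int_0^T\|\tilde b\|_*^2\,dt\le3\ln(1+T)+C,$$
with $C$ uniform over bounded sets of biases.

**Proof.** See Appendix A.

### A. Self-Tuning Estimator

Let $\Gamma(t)=1+\int_0^t\lambda\,ds$ and $\gamma=\Gamma^{-2/3}$. Since $\lambda\ge\lambda(0)>0$,
$$\gamma\downarrow0,\qquad\int_0^\infty\gamma\lambda\,dt=\infty,\qquad\int_0^\infty\gamma^2\lambda\,dt<\infty.\tag{11}$$
Consider form (P) with (10) and
$$W=\hat\sigma gu,\qquad \dot{\hat\sigma}=\gamma g^2-\lambda\min\{\gamma,\hat\sigma\},\qquad\hat\sigma(0)\ge0.\tag{12}$$
Put $\underline\sigma=\liminf_{t\to\infty}\sigma_{\min}$ and $\bar\sigma=\limsup_{t\to\infty}\sigma_{\max}$.

**Theorem 1.** Under Assumptions 1 and 2, the estimator (P), (10), (12) has a unique strong solution on $[0,\infty)$. Almost surely:

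1. $\theta(t)<\rho(t)$ for all $t\ge0$. In particular, $\tilde R\to\mathbf I_3$ if $\rho_\infty=0$.
2. $\hat b\to b$, and $\underline\sigma\le\liminf\hat\sigma\le\limsup\hat\sigma\le\bar\sigma$.
3. $\limsup_{T\to\infty}\Gamma(T)^{-1}\int_0^T\|D\|^2dt\le\bar\sigma^2$.

Both adaptive estimates are therefore bounded, and $\hat\sigma\to\sigma$ when $\Sigma=\sigma\mathbf I_3$. The growth required by Proposition 1 occurs only in $W$.

**Proof.** The coefficients are locally Lipschitz in the state on $\{\theta<\rho\}$. A unique strong solution thus exists up to the explosion time $\tau$ of $\varphi+\hat\sigma$, and (12) preserves $\hat\sigma\ge0$.

For $c>0$, consider
$$V_c=\gamma\varphi+\tfrac12(\hat\sigma-c)^2.$$
Set $\kappa=\min\{1,\hat\sigma/\gamma\}$ and
$$B=N+\partial_t\varphi+gu^\top\tilde b+(\dot\gamma/\gamma)\varphi,\qquad dM=\gamma gu^\top\mathcal Q\,d\beta .$$
By (7) and (12),
$$dV_c=\gamma\big[B-cg^2-(\hat\sigma-c)\kappa\lambda\big]dt+dM.\tag{13}$$
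Since $M$ does not depend on $c$, this holds for all $c$ simultaneously, and $c$ may be chosen path by path. Note that $-(\hat\sigma-c)\kappa\le c$.

*Step 1: confinement.* Lemma 1 gives $B\le C(1+\lambda+g^2+\|\tilde b\|^2)$. For large $c$, the drift in (13) is therefore at most $C(1+\lambda+\|\tilde b\|^2)$, which is integrable on every $[0,T]$.

As $V_c\ge0$, the path of $M$ is bounded below on $[0,\tau\wedge T)$. It then converges by Fact 1, so $V_c$ is bounded there. Hence $\tau=\infty$, which proves part 1.

*Step 2: convergence of $M$.* We have $|\dot\gamma/\gamma|=2\lambda/(3\Gamma)$ and $\rho\sqrt\lambda\le\pi$. By (6) and Lemma 2,
$$|B-N|\le o(1)\sqrt\lambda\,g\le o(1)(g^2+\lambda).$$
Eventually $\rho<\pi$. Thus (8) shows that for any $s'<\underline\sigma$ and $s>\bar\sigma$, at all late times,
$$\tfrac{s'}2(g^2+\lambda)\le B\le\tfrac s2(g^2+\lambda).\tag{14}$$
Take $c=s/2+\varepsilon$ with $\varepsilon>0$. The bracket in (13) is then at most
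$$-\varepsilon g^2+\big(\tfrac s2-(\hat\sigma-c)\kappa\big)\lambda\ \le\ -\varepsilon g^2+2c\lambda.\tag{15}$$
Consequently,
$$d(\gamma V_c)\le\gamma^2(-\varepsilon g^2+2c\lambda)\,dt+\gamma\,dM.$$
The last term has quadratic variation at most $C\int\gamma^2g^2dt$. If this integral diverged, (11) and Fact 1 would give $\gamma V_c\to-\infty$. It is therefore finite, and $M$ converges.

*Step 3: upper bound on $\hat\sigma$.* Fix $\delta>0$. By (6),
$$\gamma\varphi\ge\delta\quad\Longrightarrow\quad g^2\ge\lambda\,\delta^2/(\pi\gamma)^2.\tag{16}$$
If $V_c>c^2/2+\delta$, then $\hat\sigma>2c$ or $\gamma\varphi>\delta$. At late times, the first case has $\kappa=1$ and the second has $g^2/\lambda$ arbitrarily large. In both cases the left side of (15) is at most $-\varepsilon\lambda$.

By (11) and the convergence of $M$, every excursion of $V_c$ above $c^2/2+\delta$ ends. The height of a late excursion is at most the oscillation of $M$ during it, which tends to zero. As $\delta$ is arbitrary, $\limsup V_c\le c^2/2$.

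It follows that $\gamma\varphi$ is bounded and $\limsup\hat\sigma\le2c$. Let $s\downarrow\bar\sigma$ and $\varepsilon\downarrow0$.

*Step 4: lower bound on $\hat\sigma$.* Suppose $\underline\sigma>0$. Choose $0<s'<\underline\sigma$ and $c=s'/2<a<a'<s'$. At late times with $\hat\sigma\le a'$, (13) and (14) give
$$dV_c\ge(s'-a')\gamma\lambda\,dt+dM.$$
Since $V_c$ is bounded, $\hat\sigma>a'$ at arbitrarily late times.

Suppose that $\hat\sigma$ passes from $a'$ to $a$ on a late interval $[t',t'']$, staying between these values. Then $V_c(t'')\ge V_c(t')-o(1)$, so
$$(\gamma\varphi)(t'')\ge\tfrac12\big[(a'-c)^2-(a-c)^2\big]-o(1).$$
By (16), $g^2>\lambda$ at $t''$, and so $\dot{\hat\sigma}(t'')>0$. This is impossible when $a$ is reached from above. Hence $\liminf\hat\sigma\ge a$. Letting $a\uparrow\underline\sigma$ and using Lemma 2 completes part 2.

*Step 5: energy.* Equation (12) gives $g^2\le\lambda+\dot{\hat\sigma}/\gamma$. Since $1/\gamma$ increases, integration by parts yields
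$$\int_0^T\|W\|^2dt\le\int_0^T\hat\sigma^2\lambda\,dt+\tfrac13\hat\sigma(T)^3\,\Gamma(T)^{2/3}.$$
Also, $\int_0^T\|\tilde b\|^2dt=o(\Gamma(T))$. Part 3 follows from part 2 and Minkowski's inequality. ∎

### B. Estimator with Least Energy up to a Constant

Now let $\Sigma$ be constant and positive definite. The barrier is built from the principal eigenfunction, corrected for the motion of the boundary.

Use the coordinate $z=\theta u/\rho$ on the unit ball. Haar measure is proportional to $j_\rho\,dz$, where
$$j_\rho(z)=\Big(\frac{\sin(\rho\|z\|/2)}{\rho\|z\|/2}\Big)^2.$$
Let $\mathcal L_\rho$ be the operator $\rho^2\mathcal L$ written in $z$. Put $\nu=\rho^2\mu(\rho)$ and $\mathcal D=\rho\,\partial_\rho-z^\top\partial_z$. Define $\psi(\rho,z)>0$ and $\psi_1(\rho,z)$, both zero on $\|z\|=1$, by
$$(\mathcal L_\rho+\nu)\psi=0,\qquad\int\psi^2j_\rho\,dz=1,\tag{17}$$
$$(\mathcal L_\rho+\nu)\psi_1=\tfrac32\psi-\mathcal D\psi,\qquad\int\psi\psi_1j_\rho\,dz=0.\tag{18}$$
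Finally, set
$$\chi=\psi_1/\psi,\qquad\Phi(t,\tilde Q)=-\ln\psi-\rho\dot\rho\,\chi .$$

**Lemma 3.** Under Assumption 2, $\Phi$ is well defined and bounded below uniformly in time. It tends to infinity at the boundary, and
$$2(\partial_t+\mathcal L)\Phi=\nabla\Phi^\top\Sigma\nabla\Phi+2\mu(\rho)-3\frac{\dot\rho}\rho+\eta,\qquad|\eta|\le C(\dot\rho^2+\rho|\ddot\rho|).\tag{19}$$
If $\Sigma=\sigma\mathbf I_3$, then $2\mu=\sigma\lambda$, the function $\Phi$ depends only on $(t,\theta)$, and
$$\Sigma\nabla\Phi=(\sigma g-\dot\rho\,\theta/\rho)\,u.\tag{20}$$

**Proof.** See Appendix B.

Consider form (T) with (10) and
$$W=\Sigma\nabla\Phi.\tag{21}$$
In the continuous-time model, $\Sigma$ need not be supplied. It equals $\langle y\rangle_t/t$ for every $t>0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\Sigma$ constant and positive definite. The estimator (T), (10), (21) has a unique strong solution on $[0,\infty)$. Almost surely, $\theta(t)<\rho(t)$ for all $t$ and $\hat b\to b$. Moreover,
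$$\mathbb E[J(T)]\le J^\star(T)+C\qquad\text{for all }T\ge0.$$
The constant depends on the motion only through the bound on $\Omega$. It is uniform over bounded sets of biases and, if $\rho(0)>\pi$, over all initial attitudes. If $\Sigma=\sigma\mathbf I_3$, the same conclusions hold for form (P), with $W$ given explicitly by (20).

**Proof.** A unique local solution exists up to the explosion time $\tau$ of $\Phi$. By (3),
$$d\Phi=\big((\partial_t+\mathcal L)\Phi-D^\top\nabla\Phi\big)dt+\nabla\Phi^\top\mathcal Q\,d\beta.\tag{22}$$
Completing the square gives
$$\nabla\Phi^\top\Sigma\nabla\Phi-2D^\top\nabla\Phi=\|D-W\|_*^2-\|D\|_*^2=\|\tilde b\|_*^2-\|D\|_*^2.$$
Together with (19), this shows that for $t<\tau$,
$$J(t)+2\Phi(t)=2\Phi(0)+3\ln\frac{\rho(0)}{\rho(t)}+\int_0^t\big(2\mu+\eta+\|\tilde b\|_*^2\big)ds+M(t),\tag{23}$$
where $M$ is a continuous local martingale.

The left side is bounded below. So, on $[0,\tau\wedge T)$, the path of $M$ is bounded below and converges by Fact 1. Thus $\Phi$ is bounded there, and $\tau=\infty$.

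Stop (23) along a localizing sequence and take expectations. The term $\Phi(t)$ is bounded below, and $\int_0^\infty|\eta|\,dt\le C$ by (19). Lemma 2 and monotone convergence give the energy bound. If $\rho(0)>\pi$, then $\Phi(0)$ is bounded over $\theta(0)\le\pi$, which gives the uniformity.

When $\Sigma=\sigma\mathbf I_3$, $\Phi$ is a function of $(t,q_0)$. By (4), equation (22) then holds for form (P) too, and the argument is unchanged. ∎

### C. Lower Bound for All Estimators of Either Form

Fix $t_1>0$ with $\rho(t_1)<\pi$. A competing estimator is only required to satisfy
$$\|\tilde R(t)\|_I<\sin^2(\rho(t)/2),\qquad t_1\le t\le T.\tag{24}$$
In the setting of Remark 2, with $t_1$ large, this is the requirement $\|\tilde R\|_I<\xi$ on $[t_1,T]$.

**Lemma 4.** Let Assumptions 1 and 2 hold. Let $\Sigma$ be constant and positive definite, and let $\Omega$ be deterministic and $\mathcal C^1$. For either form and any initial value, the probability $p_T$ that the solution of (3) with $D\equiv0$ satisfies (24) obeys
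$$p_T\le C\rho(T)^{3/2}\exp\Big(-\int_0^T\mu(\rho(t))\,dt\Big).$$

**Proof.** See Appendix B.

**Theorem 3.** Under the hypotheses of Lemma 4, let $\mathcal K\subset\mathbb R^3$ be a ball of positive radius. There is a constant $C$ with the following property. Let $T\ge t_1$, and consider an estimator of form (P) or (T) whose correction is a causal functional of $y$. The estimator may depend on $\Sigma$, $T$ and the entire trajectory $R(\cdot)$, but not on $b$. If it satisfies (24) almost surely for every $b\in\mathcal K$, then
$$\sup_{b\in\mathcal K}\mathbb E_b[J(T)]\ge J^\star(T)-C.$$

Under these hypotheses, Theorems 2 and 3 identify the minimax energy as $J^\star(T)+O(1)$.

**Proof.** Draw $b$ at random from $\mathcal K$, independently of the noise. Choose the prior so that the coordinates of $\Sigma^{-1/2}b$ are independent, each with a compactly supported $\mathcal C^1$ density of Fisher information $I_0<\infty$. Narrow squared-cosine densities suffice. It is enough to bound the averaged cost $\mathbb E[J(T)]$, which we may assume finite.

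Let $m(t)$ be the conditional mean of $b$ given $y$ up to time $t$, and put $w=U-m$. By orthogonality,
$$\mathbb E[J(T)]=\mathbb E\int_0^T\|m-b\|_*^2\,dt+\mathbb E\int_0^T\|w\|_*^2\,dt.\tag{25}$$

*First term.* The van Trees inequality [18] states that, for such a prior and a regular scalar model of Fisher information $I$, every estimator has Bayes mean square error at least $1/(I+I_0)$. Each coordinate of $\Sigma^{-1/2}(y-\int\Omega\,dt)$ is a standard Brownian motion with unknown constant drift. Its value at time $t$ is sufficient for that drift and has information $t$. Therefore
$$\mathbb E\int_0^T\|m-b\|_*^2\,dt\ge\int_0^T\frac{3\,dt}{t+I_0}\ge3\ln(1+T)-C.\tag{26}$$

*Second term.* In the filtration of $y$, the innovation $\zeta=y-\int(\Omega+m)\,dt$ is a continuous martingale with quadratic variation $\Sigma t$. It is thus a Brownian motion with covariance $\Sigma$. The error equation (3) is driven by $dv=d\zeta-w\,dt$. Set
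$$Z_t=\exp\Big(\int_0^tw^\top\Sigma^{-1}d\zeta-\frac12\int_0^t\|w\|_*^2\,ds\Big),$$
and let $\tau_n$ be the first time that $\int_0^t\|w\|_*^2ds$ reaches $n$.

By Girsanov's theorem, $\zeta-\int_0^{\cdot\wedge\tau_n}w\,dt$ is a Brownian motion with covariance $\Sigma$ under $Z_{T\wedge\tau_n}\mathbb P$. The solution of (3) driven by it has the law considered in Lemma 4. On $\{\tau_n\ge T\}$, this solution equals $\tilde R$ and satisfies (24). Hence
$$p_T\ge\mathbb E\big[Z_T\mathbf 1_{\{\tau_n\ge T\}}\big].$$
Letting $n\to\infty$ and applying Jensen's inequality gives
$$p_T\ge\exp\Big(-\frac12\mathbb E\int_0^T\|w\|_*^2\,dt\Big).$$
Lemma 4 now yields
$$\mathbb E\int_0^T\|w\|_*^2\,dt\ge2\int_0^T\mu(\rho(t))\,dt+3\ln\frac1{\rho(T)}-C.\tag{27}$$
Substituting (26) and (27) into (25) proves the theorem. ∎

### D. Remarks and Design Steps

**Remark 3.** Formula (9) separates three costs. Holding the error inside the current ball costs $2\mu$ per unit time, shrinking the ball costs $3\ln(1/\rho)$, and learning the bias costs $3\ln(1+T)$. If $b$ is known, the same proofs with $\hat b=m=b$ remove exactly the last term.

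**Remark 4.** Step 1 of Theorem 1 uses only local square integrability of $\tilde b$. Confinement therefore persists if $\Omega$ is merely locally bounded. It also persists for $R_y^\top\hat R$ if the estimator uses an inexact, adapted, locally Lipschitz reconstruction $R_y$ in place of $R$. Indeed, if $R_y$ has angular velocity $\Omega_y$, then (1) holds for $R_y$ with the locally bounded bias $b+\Omega-\Omega_y$. The true error angle is then below $\rho$ plus the angle of $R^\top R_y$.

The design proceeds as follows.

1. Choose $\rho$ as in Remark 2, and lift the initial error with $q_0(0)\ge0$. Either sign may be used at a half-turn.
2. Form $\tilde R$ from (2) and continue the lift.
3. Update $\hat b$ by (10).
4. Propagate (P) with (12), or (T) with (21).

The initial sign choice is discontinuous in $\tilde R(0)$. This is how the design avoids the topological obstruction to global convergence.

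## V. Examples

The following cases are evaluated analytically, with $\Sigma=\sigma\mathbf I_3$ and under the hypotheses of Theorem 3.

The simulations in [1] use $\xi_0=1.2$, $\xi_\infty=0.04$ and $\ell=4$. Here $\rho_\infty=2\arcsin0.2$, and $\lambda$ converges exponentially to $\lambda_\infty\approx60.6$. Both estimators meet this bound from every initial attitude, and the minimax energy is
$$\sigma\lambda_\infty T+3\ln(1+T)+O(1).$$

Next take $\rho=\rho_0e^{-\ell t}$ with $\pi<\rho_0<2\pi$. From every initial attitude, almost surely,
$$\|\tilde R(t)\|_I<\tfrac14\rho_0^2e^{-2\ell t}\qquad\text{for all }t\ge0.$$
The minimax energy is
$$\frac{\sigma\pi^2}{2\ell\rho_0^2}e^{2\ell T}+\Big(3\ell-\frac\sigma4\Big)T+3\ln(1+T)+O(1).$$
The term $-\sigma T/4$ comes from the curvature of $\mathbb{SO}(3)$. Although the optimum grows exponentially, the explicit law (20) exceeds it by at most a constant.

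## VI. Conclusion

With exact vector measurements and bounded angular velocity, prescribed performance can be guaranteed almost surely from every initial attitude, with a vanishing bound and a consistent bias estimate. For constant positive definite covariance and deterministic $\mathcal C^1$ angular velocity, the minimax correction energy over the two standard filter forms is (9), up to a constant. For time-varying covariance only the upper bound of Theorem 1 is proved. The corrections are unbounded near the performance boundary, and sampled data and white noise in the vector measurements are not covered.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Euler's product for the sine gives $\ln(x/\sin x)=\sum_{k\ge1}a_kx^{2k}$ for $|x|<\pi$, with all $a_k>0$. Hence
$$\varphi=\sum_{k\ge1}a_k\Big(\frac{\pi\theta}\rho\Big)^{2k}\Big(1-\Big(\frac\rho{2\pi}\Big)^{2k}\Big).$$
This is an even series in $\theta$ with positive coefficients. Smoothness follows, as do $g\ge0$, $\partial_\theta g\ge0$ and $0\le\varphi\le\theta g$. The blow-up is visible in (5). Termwise comparison gives
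$$0\le\partial_t\varphi=\frac{|\dot\rho|}\rho\sum_{k\ge1}2ka_k\Big(\frac{\pi\theta}\rho\Big)^{2k}\le\frac{|\dot\rho|\,g}{1-(\rho(0)/2\pi)^2},$$
which completes (6).

Apply Itô's formula to (4), regarding $\varphi$ as a smooth function of $q_0$. This gives (7) with
$$2N=(\partial_\theta g)\,u^\top\Sigma u+\tfrac12g\cot(\theta/2)\,({\rm Tr}\,\Sigma-u^\top\Sigma u),$$
understood by continuity at $\theta=0$. Differentiating (5) gives
$$\partial_\theta g+g\cot(\theta/2)=g^2+\lambda.\tag{28}$$

Both $u^\top\Sigma u$ and $\frac12({\rm Tr}\,\Sigma-u^\top\Sigma u)$ lie in $[\sigma_{\min},\sigma_{\max}]$. For $\theta\le\pi$, their coefficients in $2N$ are nonnegative, so (28) proves (8). For $\pi<\theta<\rho(0)$, the cotangent is negative and bounded, so $2N\le\sigma_{\max}\partial_\theta g\le C(1+\lambda+g^2)$. ∎

**Proof of Lemma 2.** The matrix $E=R-F$ satisfies $\dot E=\dot R-(1+t)E$ and $E(0)=0$. Thus
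$$\|E(t)\|\le C\int_0^te^{-(t-s)(1+t/2)}ds\le\frac C{1+t}.$$
Since $\Omega=\boldsymbol\Upsilon(R^\top\dot R)$, integration by parts gives
$$e(t):=\int_0^t\big(\Omega-\boldsymbol\Upsilon(R^\top\dot F)\big)ds=\boldsymbol\Upsilon(R^\top E)-\int_0^t\boldsymbol\Upsilon(\dot R^\top E)\,ds .$$
Therefore $\|e(t)\|\le C\ln(2+t)$. By (1) and (10),
$$(1+t)\tilde b=b-e(t)-\int_0^t\mathcal Q\,d\beta.$$
Fact 1 gives the almost sure rate. For constant positive definite $\Sigma$,
$$\mathbb E\|\tilde b\|_*^2\le\frac{\big(\sqrt{3t}+C\ln(2+t)\big)^2}{(1+t)^2}.$$
The right side is at most $3/(1+t)$ plus an integrable function. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The vector $x=\theta u$ is a smooth coordinate on $\{\theta<2\pi\}$. In it, $\nabla=G(x)\partial_x$ for a smooth invertible matrix $G$. Hence $\rho\nabla=G(\rho z)\partial_z$. It follows that $\mathcal L_\rho$ is uniformly elliptic, with coefficients smooth on the compact set
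$$\mathcal X=[0,\rho(0)]\times\{\|z\|\le1\},$$
including at $\rho=0$. It is symmetric for $j_\rho\,dz$.

We use standard facts about such operators on a ball [21, Chs. 3, 6, 8]. The principal eigenvalue is simple. Its eigenfunction is positive, smooth up to the boundary, and has nonzero normal derivative there. The Fredholm alternative holds in Hölder spaces. Consequently,
$$(f,a)\mapsto\Big((\mathcal L_\rho+\nu)f+a\psi,\ \int f\psi j_\rho\,dz\Big)\tag{29}$$
is an isomorphism from $\mathcal C^{k+2,\alpha}\times\mathbb R$, with zero boundary values, onto $\mathcal C^{k,\alpha}\times\mathbb R$ for every $k$. The implicit function theorem applied to (17) shows that $\nu$ and $\psi$ are smooth on $\mathcal X$.

The normalization in (17) can be written as
$$\int_{\|x\|<\rho}\rho^{-3}\psi(\rho,x/\rho)^2j_1(x)\,dx=1.$$
Differentiate in $\rho$. There is no boundary term because $\psi$ vanishes on the boundary, so
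$$\int\psi\,(\mathcal D\psi-\tfrac32\psi)\,j_\rho\,dz=0.$$
By continuity this also holds at $\rho=0$. It is the solvability condition for (18), and inverting (29) gives a unique $\psi_1$, smooth on $\mathcal X$.

Both $\psi$ and $\psi_1$ are smooth multiples of $1-\|z\|^2$, and the multiplier of $\psi$ is strictly positive. Thus $\chi$ is smooth on $\mathcal X$. Since $\rho\dot\rho$ is bounded, the lower bound and the blow-up of $\Phi$ follow.

Put $\epsilon=\rho\dot\rho$ and $h=e^{-\Phi}=\psi e^{\epsilon\chi}$. At fixed $\tilde Q$, the time derivative of a function of $(\rho,z)$ is $(\dot\rho/\rho)\mathcal D$ applied to it. Hence
$$\frac{\partial_th}h=\frac{\dot\rho}\rho\frac{\mathcal D\psi}\psi+\dot\rho^2\,\mathcal D\chi+\dot\epsilon\chi .$$
The product rule, (17) and (18) give
$$\frac{\mathcal Lh}h=-\mu+\frac{\dot\rho}\rho\Big(\frac32-\frac{\mathcal D\psi}\psi\Big)+\frac{\dot\rho^2}2(\rho\nabla\chi)^\top\Sigma(\rho\nabla\chi).$$
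The singular terms $\mathcal D\psi/\psi$ cancel in the sum. The functions $\chi$, $\mathcal D\chi$ and $\rho\nabla\chi$ are bounded, and $\dot\epsilon=\dot\rho^2+\rho\ddot\rho$. Equation (19) now follows from
$$(\partial_t+\mathcal L)\Phi=-\frac{(\partial_t+\mathcal L)h}h+\frac12\nabla\Phi^\top\Sigma\nabla\Phi.$$

Finally, let $\Sigma=\sigma\mathbf I_3$. By (28), $\mathcal Le^{-\varphi}=-\frac12\sigma\lambda e^{-\varphi}$. This eigenfunction is positive and vanishes on the boundary. Therefore $2\mu=\sigma\lambda$ and
$$\psi=\frac{\rho\sin(\pi\theta/\rho)}{2\sqrt{2\pi}\,\sin(\theta/2)}.$$
For a function $\chi$ of $r=\|z\|$, the differential equation in (18) becomes
$$\tfrac\sigma2\chi''+\sigma\pi\cot(\pi r)\chi'=\tfrac12+\pi r\cot(\pi r).$$
It is solved by $r^2/(2\sigma)$ plus a constant, which the orthogonality condition fixes. This gives (20). ∎

**Proof of Lemma 4.** Let $\tilde R^0$ be the solution with $D\equiv0$, and let $\|\cdot\|_2$ be the $L^2$ norm for Haar measure.

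In form (T), the generator is $\mathcal L$. In form (P), it is $\mathcal L'+K_t$. Here $\mathcal L'$ is the image of $\mathcal L$ under inversion, and $K_t$ is the vector field $\tilde R[\Omega]_\times-[\Omega]_\times\tilde R$. Inversion preserves Haar measure and each $\mathbb B_r$, so $-\mathcal L'$ also has principal eigenvalue $\mu(r)$. The field $K_t$ generates conjugations and is therefore divergence free.

Fix $r<\pi$ and $t'<t''$. For $f_0\in\mathcal C_c^\infty(\mathbb B_r)$, let $f(t,\cdot)$ be the expectation of $f_0(\tilde R^0(t''))$ for the process started at time $t$ and killed on leaving $\mathbb B_r$. This is the classical solution of the backward Dirichlet problem. Since $\int fK_tf=0$, the Rayleigh principle gives
$$\frac d{dt}\|f\|_2^2\ge2\mu(r)\|f\|_2^2 .$$
By density, the killed transition operator over $[t',t'']$ has $L^2$ norm at most $e^{-\mu(r)(t''-t')}$.

Let $f_1$ be the probability of (24) as a function of the state at $t_1$. Partition $[t_1,T]$, and on each subinterval enlarge the ball to its radius at the left endpoint. Apply the operator bound successively to the indicator of $\mathbb B_{\rho(T)}$, whose norm is at most $C\rho(T)^{3/2}$. Refining the partition gives
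$$\|f_1\|_2\le C\rho(T)^{3/2}\exp\Big(-\int_{t_1}^T\mu(\rho(t))\,dt\Big).$$

It remains to show that $p_T=\mathbb E[f_1(\tilde R^0(t_1))]\le C\|f_1\|_2$. In form (T), this holds because the heat kernel of an elliptic operator on a compact group is bounded at time $t_1>0$.

In form (P), the process $R\tilde R^0$ is a left-invariant Brownian motion with the added drift $\Omega$. Girsanov's theorem removes this bounded drift on $[0,t_1]$ with a square-integrable density. The Cauchy–Schwarz inequality, the heat kernel bound and the invariance of Haar measure give the same estimate. Absorbing $\int_0^{t_1}\mu\,dt$ into the constant completes the proof. ∎
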